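# Abnormal Geodesics and Boundary Rigidity for 2-Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a free Carnot group of rank 2 and step at least 5, with a left-invariant sub-Riemannian or smooth strongly convex sub-Finsler metric, is boundary rigid: no compact part of it can be replaced by a different smooth manifold, distribution or metric without changing the distances between outside points. If the distribution is known, we also determine noninvariant metrics. On a Carnot group with growth vector (2,3,5,8,…) this is done for the smooth metrics whose horizontal lines are unique shortest paths. On an arbitrary distribution with that growth, a smooth sub-Riemannian metric is recovered pointwise on small sets from a cubic term of the distance.

## 1 Introduction

The boundary rigidity problem asks whether the distances between the boundary points of a domain determine the geometry inside it. Michel [11] conjectured this for simple Riemannian metrics. Gromov [7] proved it for Euclidean domains, Pestov and Uhlmann [13] for simple surfaces, Burago and Ivanov [5] near the flat metric, and Stefanov, Uhlmann and Vasy [15] under a convex foliation condition. For Finsler metrics it fails, even in a normed space [3, 8]; see [9] for the problem within a conformal class. In sub-Riemannian geometry Flynn [6] proved the injectivity of the X-ray transform on the Heisenberg group. We know of no published global result for the nonlinear problem.

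Our approach rests on abnormal geodesics. Montgomery [12] discovered that they can minimize length, and Liu and Sussmann [10] proved that short regular abnormal arcs of a 2-distribution always do. Agrachev and Sarychev [2] showed that such an arc is a strong local minimizer up to its first conjugate point, *whatever the metric*. We add a converse. A uniquely minimizing abnormal arc leaves a singularity in the distance function, and any other metric with the same distances must use the same arc to produce it. The nonlinear problem thereby becomes linear.

We obtain three rigidity statements.

* A free Carnot group of rank 2 and step at least 5, with a smooth left-invariant metric, is boundary rigid among all smooth sub-Finsler manifolds (Theorem 7). Nothing is assumed about the topology or the growth vector of the unknown part.
* On a Carnot group with growth (2,3,5,8,…), every smooth simple metric is boundary rigid among the Lipschitz sub-Finsler metrics on the same distribution (Theorem 6). Simplicity means that horizontal lines are unique shortest paths.
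* On any distribution with growth (2,3,5,8,…), the generic growth in dimension at least 8, a smooth sub-Riemannian metric is boundary rigid on small sets among the sub-Riemannian metrics on that distribution, and is given by an explicit formula (Theorem 4, Corollary 5). Near a Carnot structure the sets may be large (Example 6.2).

The first two statements are counterparts of Gromov's theorem and of Michel's conjecture, and they hold in the Finsler category. We do not treat slower growth, or an unknown distribution outside the setting of Theorem 7.

Sections 2–4 introduce the notation, the Legendre function and the second variation. Section 5 states the results and derives some of them from Theorem 1, a quantitative form of the minimality theorem of [2]. Section 6 deals with Carnot groups and examples. Theorem 1 is proved in Section 7.

## 2 Preliminaries

Let $D$ be a smooth bracket generating 2-distribution on a connected $n$-manifold $M$, and let $D^{k+1}=D^k+[D,D^k]$. The growth vector lists the dimensions of $D,D^2,\dots$

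A *metric* is a family $F$ of norms on the planes $D_q$ that is locally Lipschitz on $D$. It is *sub-Riemannian* if the norms are Euclidean. It is *smooth* if $F^2$ is smooth off the zero section and has positive definite fiber Hessian. It is *tame* if it is sub-Riemannian or smooth. A metric defines the length $\operatorname{len}$ of admissible paths and the distance $d$. All metrics are assumed complete, so shortest paths exist. Primes refer to a second metric $F'$.

Let $K$ be compact. We say that $F$ and $F'$ have the *same data outside $K$* if $F'=F$ over $M\setminus K$ and $d'=d$ on $(M\setminus K)^2$. When $K$ is a closed domain and the metrics agree outside it, this follows from the equality of the boundary distances: cut each path at its first and last points in $K$.

In a frame $X_1,X_2$ of $D$, an admissible path satisfies $\dot q=u_1X_1+u_2X_2$. A frame exists near any injective arc. A covector at the end-point annihilates the image of the differential of the end-point mapping if and only if the corresponding solution of the adjoint equation annihilates $D$ along the path. Such a solution is an *abnormal lift*. This notion does not depend on the frame.

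We also use the Maximum Principle with a free end-point, in the following standard form (compare [14]).

**Lemma 2.1.** *Let $F$ be smooth, let $\varphi$ be a smooth function, and let $d(q^0,\cdot)-\varphi$ have a local minimum at $q^1\ne q^0$. Then every shortest path from $q^0$ to $q^1$ is a critical point of the functional $\operatorname{len}-\varphi(\text{end-point})$. It is the projection of the trajectory $\lambda(t)$ of the Hamiltonian*
$$\mathcal H(\lambda)=\max\{\langle\lambda,v\rangle: v\in D,\ F(v)\le1\}$$
*that ends at $d\varphi(q^1)$, and is therefore unique. The restriction $\lambda|_D$ is the fiber differential of $F$ at the velocity. If the control is fixed and the initial point varies, the differential of the functional is $-\lambda(0)$.* □

## 3 Abnormal Geodesics and the Legendre Function

Put $X_3=[X_1,X_2]$, and for a covector $\psi$ put
$$p_j=\langle\psi,[X_j,X_3]\rangle,\qquad H_{ij}=\langle\psi,[X_i,[X_j,X_3]]\rangle\qquad(i,j=1,2).$$
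The matrix $H$ is symmetric by the Jacobi identity.

Consider an abnormal lift of a path with $u\neq0$ almost everywhere. Differentiating $\langle\psi,X_1\rangle=\langle\psi,X_2\rangle=0$ gives $\langle\psi,X_3\rangle=0$, and one more differentiation gives $u\cdot p=0$. Hence, where $p\ne0$, the lift moves along a trajectory of a smooth vector field on $(D^2)^\perp\setminus(D^3)^\perp$, for which
$$u=Jp/|p|,\qquad \dot p=Hu. \tag{3.1}$$
Here $J$ is the rotation by $\pi/2$. We call these trajectories *extremals*. They are the regular abnormal biextremals of [10].

Let $f,g$ be a frame with $f$ extending the velocity. The orientation in (3.1) is the one for which $\langle\psi,[g,[g,f]]\rangle>0$. Up to the sign of $\psi$, this is the Strong Generalized Legendre Condition of [2].

For a sub-Riemannian metric define the *Legendre function* on $(D^2)^\perp$ by $\Lambda(\psi)=|p|$, computed in a frame that is orthonormal at the base point. Along an extremal, $\Lambda=\langle\psi,[g,[g,f]]\rangle$ when $f,g$ is orthonormal at that point.

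If $\dim D^3_q=5$, then $\Lambda$ determines the metric at $q$. Indeed, a change of frame by a matrix $B$ replaces $p$ by $(\det B)Bp$, and $(\det B)B$ is orthogonal only if $B$ is.

If the growth is (2,3,5,8,…), the values of $p$ and $H$ on $(D^2_q)^\perp$ can be prescribed arbitrarily. We shall use the initial values
$$|p|=1,\qquad H=\kappa(I+p\otimes p). \tag{3.2}$$
They give $\dot p=\kappa u$ and $\dot u=-\kappa p$ at $t=0$. Since $\tfrac12\frac d{dt}|p|^2=p\cdot Hu$, at $t=0$ we have
$$\frac{d}{dt}|p|^2=0,\qquad \frac12\frac{d^2}{dt^2}|p|^2=-\kappa^2+p\cdot\dot Hu. \tag{3.3}$$

## 4 The Second Variation. Visible Extremals

Let $\psi$ be an extremal on a compact interval, with embedded projection $\gamma$. Choose a section $g$ of $D$ transversal to $\dot\gamma$, and a hypersurface $\Sigma\supset\gamma$ transversal to $g$. Rectify the line field $D\cap T\Sigma$, and extend the coordinates by the flow of $g$. We obtain a *normal chart* $(s,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, in which $\gamma$ is the $s$-axis and $D$ is spanned by
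$$f=\partial_s+A(s,x,y)\partial_y,\qquad g=\partial_x,\qquad A(s,0,y)=0 .$$
The chart involves no metric, and it can be chosen to vary continuously with $\psi$ and $D$.

By the adjoint equation $\psi=dz$, where $z$ is a linear function of $y$, and
$$\begin{aligned}A&=a(s)x+O\big(|x|(|x|+|y|)\big),\\ z(A)&=\tfrac12\ell(s)x^2+x\,b(s)\cdot y+O\big(|x|(x^2+|y|^2)\big).\end{aligned}\tag{4.1}$$
Here $\ell=\langle\psi,[g,[g,f]]\rangle>0$.

For a function $x\in L^2$ on the interval, let $y_x$ be the primitive of $ax$ vanishing at the left end. The *second variation* is
$$Q(x)=\tfrac12\int\ell x^2+\mathcal K(x),\qquad \mathcal K(x)=\int x\,b\cdot y_x .$$
We call $\psi$ *positive* if $\gamma$ is embedded and, in some normal chart, there are $c,C>0$ with
$$Q(x)\ge c\|x\|_{L^2}^2-C\Big|\int ax\Big|^2\quad\text{for all }x. \tag{4.2}$$
This says that $Q$ is positive definite on the kernel of the first variation, which is the absence of conjugate points in [2]. Inequality (4.2) holds on short intervals, passes to subintervals, and survives small changes of $a,b,\ell$.

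**Definition 4.1.** An extremal is *visible* for $F$ if it can be prolonged at both ends to a positive extremal whose projection is the only shortest path between its end-points.

Let $\psi$ be an extremal on $[0,L]$ joining $q^0$ to $q^1$. In any coordinates near $q^1$ put
$$\mu_\psi(\varepsilon)=\sup\big\{-\langle\psi(L),q-q^1\rangle:\ |q-q^1|\le\varepsilon^{7/4},\ \ d(q^0,q)\le d(q^0,q^1)+\varepsilon\big\}.$$
This quantity depends on the metric only through the values of $d(q^0,\cdot)$ near $q^1$.

## 5 Main Results

**Theorem 1 (Cubic Law).** *Let $F$ be tame. Let $\psi$ be an extremal on $[0,L]$ that can be prolonged at both ends to a positive one.*

*(1) There is a neighborhood of $\gamma$ in which every subarc of $\gamma$ is the only shortest path between its end-points. Its size in a normal chart can be kept fixed under small perturbations of $\psi$ and, for smooth $F$, under $C^\infty$-small perturbations of $(D,F)$.*

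*(2) If $\psi$ is visible, then $\mu_\psi(\varepsilon)=O(\varepsilon^3)$.*

*(3) If $\psi$ is visible and $F$ is sub-Riemannian, then*
$$\lim_{\varepsilon\to0}48\,\varepsilon^{-3}\mu_\psi(\varepsilon)=\max_{0\le t\le L}\Lambda(\psi(t)).$$

Part (1) is the minimality theorem of [2, 10] in the form that we need. The cubic contact, with its constant, was computed for the flat Martinet sphere in [1]; see also [4]. We postpone the proof to Section 7.

**Corollary 2.** *For a tame metric, sufficiently short arcs of an extremal are visible. Visibility persists under small perturbations of the extremal. For smooth $F$ it also persists under $C^\infty$-small perturbations of $(D,F)$ supported in a fixed compact set.*

*Proof.* A path that competes with a short arc cannot leave the neighborhood given by Theorem 1(1).

Now let $\psi_k\to\psi$, with $\psi$ visible, and prolong all these extremals slightly. They are positive for large $k$. Let $\sigma_k$ be a shortest path between the ends of $\gamma_k$. By compactness and lower semicontinuity of length, every limit of the $\sigma_k$ is a shortest path between the ends of $\gamma$, hence is $\gamma$. Theorem 1(1) then gives $\sigma_k=\gamma_k$ for large $k$. □

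**Theorem 3 (Transfer of Minimizers).** *Let $\psi$ be visible for a tame metric $F$ and join $q^0$ to $q^1$. Let $F'$ be any metric on $D$ with $d'=d$ near $(q^0,q^1)$. Then $\psi$ is visible for $F'$, and $\operatorname{len}'\gamma=\operatorname{len}\gamma$.*

*Proof.* Let $\sigma$ be an $F'$-shortest path from $q^0$ to $q^1$, parametrized by arc length.

Suppose that $\psi(L)$ does not annihilate the image of the differential of the end-point mapping at $\sigma$. Then a bounded variation of the control moves the end-point to $q^1+tv+O(t^2)$, where $\langle\psi(L),v\rangle<0$. Since $F'$ is Lipschitz, the length changes by $O(t)$. Taking for $t$ a small multiple of $\varepsilon^{7/4}$, we get $\mu_\psi(\varepsilon)\ge c\varepsilon^{7/4}$. This contradicts Theorem 1(2).

Thus $\sigma$ has an abnormal lift ending at $\psi(L)$. Trace this lift backward. By Section 3 it moves along the prolonged extremal, and it does so monotonically because $\sigma$ is injective. It cannot start toward the values $t>L$, since for such $t$ close to $L$
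$$d'(q^0,\gamma(t))=d(q^0,\gamma(t))>d'(q^0,q^1).$$
So it runs back along $\gamma$ until it reaches $q^0$, and $\sigma=\gamma$.

The same argument applies to a slight prolongation of $\psi$, which gives visibility. Both lengths equal $d(q^0,q^1)$. □

Let $F$ be sub-Riemannian and $\dim D^3=5$ on a compact set $K$. We call $K$ *exposed* if, for every $q\in K$ and every line in $D_q$, there is a visible extremal with the following properties: its ends lie outside $K$, it is tangent to that line at $q$, and $\Lambda$ attains its maximum along it only over $q$.

**Theorem 4 (Pointwise Reconstruction).** *Let $K$ be exposed for a sub-Riemannian metric $F$. Then every sub-Riemannian metric $F'$ on $D$ with the same data outside $K$ equals $F$. Moreover, for $q\in K$ and $\lambda\in(D^2_q)^\perp\setminus(D^3_q)^\perp$,*
$$\Lambda(\lambda)=48\min_\psi\ \lim_{\varepsilon\to0}\varepsilon^{-3}\mu_\psi(\varepsilon).$$
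*The minimum is taken over the visible extremals with ends outside $K$ that pass over $q$ and agree there with $\lambda$ on $D^3_q$.*

*Proof.* The formula follows from Theorem 1(3) and the definition of an exposed set.

By Theorems 3 and 1(3), the functions $\Lambda$ and $\Lambda'$ have the same maximum along each visible extremal with ends outside $K$. Take one from the definition, with its maximum at $t_0$. Then
$$\Lambda'(\psi(t_0))\le\max\Lambda'\circ\psi=\max\Lambda\circ\psi=\Lambda(\psi(t_0)).$$
The point and the line are arbitrary, and $F'=F$ outside $K$. Hence $\Lambda'\le\Lambda$ everywhere.

It follows that $\Lambda'\circ\psi$ can reach the value $\max\Lambda\circ\psi$ only at $t_0$. It does reach that value, so $\Lambda'(\psi(t_0))=\Lambda(\psi(t_0))$. Thus $\Lambda'=\Lambda$, and $F'=F$. □

**Corollary 5 (Small Sets).** *Let $F$ be a smooth sub-Riemannian metric, and let $D$ have growth (2,3,5,8,…) at $\bar q$. Then every compact set in a sufficiently small neighborhood of $\bar q$ is exposed.*

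*Proof.* Fix an orthonormal frame. For $q$ in a compact neighborhood of $\bar q$ and $p\in S^1$, choose a covector in $(D^2_q)^\perp$ satisfying (3.2), continuous in $(q,p)$ and affine in $\kappa$. The last term of (3.3) is linear in the covector, so it is $O(1+\kappa)$. Fix $\kappa$ so large that the second derivative in (3.3) is negative for all $(q,p)$.

By Corollary 2 and compactness, there is $\tau>0$ such that all these extremals are visible on $[-\tau,\tau]$ and $\Lambda^2$ is strictly concave along them. Their ends lie at distance $\tau$ from $q$. It remains to take $K$ of diameter less than $\tau$. □

Now let $G$ be a Carnot group of rank 2, with its left-invariant distribution $D$. A *line* is a trajectory of a nonzero left-invariant section of $D$. A metric is *simple on $K$* if every line meeting $K$ has a segment that contains this intersection in its interior and is the only shortest path between its ends.

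**Theorem 6 (Simple Metrics).** *Let $G$ have growth (2,3,5,8,…), and let $F$ be tame and simple on $K$. Then every metric $F'$ on $D$ with the same data outside $K$ equals $F$.*

**Theorem 7 (Rigidity of Free Carnot Groups).** *Let $G$ be free of rank 2 and step $r\ge5$, with a smooth left-invariant metric $F$. Let $M'$ be any connected manifold with a bracket generating 2-distribution $D'$ and a smooth metric $F'$. Let $K\subset G$ and $K'\subset M'$ be compact. Suppose that a diffeomorphism $\iota:G\setminus K\to M'\setminus K'$ carries $(D,F)$ to $(D',F')$ and preserves distances. Then $\iota$ extends to a diffeomorphism $G\to M'$ carrying $(D,F)$ to $(D',F')$.*

## 6 Carnot Groups. Examples

Let $G$ have growth (2,3,5,8,…), and let $\pi:G\to\mathbb R^2$ be its abelianization. We use left-invariant frames, and covectors that vanish on the layers of degree at least 5. For these $H$ is constant. By (3.1) the extremal then projects to a level curve of a quadratic polynomial with gradient $p$ and Hessian $H$. In particular, all lifts of ellipses are projections of extremals, and $H=0$ gives the lines.

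An extremal with $H=0$ is positive on every interval. To see this, let $f,g$ be a left-invariant frame with $f$ along the line. The fields $\partial_s+\frac12x^2\partial_z$ and $\partial_x$ generate a Lie algebra of step 3. Hence there is a submersion $(s,x,z):G\to\mathbb R^3$ that carries $f,g$ to them and the line to the $s$-axis. In the normal chart built on $\Sigma=\{x=0\}$, the function $z$ depends only on $y$, and we take it as one of the coordinates. Then $Q(x)=\frac12\int x^2$.

**Lemma 6.1.** *Let $\varphi(x,v)$ be continuous on $\mathbb R^2\times\mathbb R^2$, compactly supported in $x$, and satisfy $\varphi(x,tv)=|t|\varphi(x,v)$. Suppose that for each ellipse $\mathcal O$ the integral of $\varphi$ over every translate of $R\mathcal O$ vanishes when $R$ is large. Then $\varphi=0$.*

*Proof.* Let $\hat\varphi(k,v)$ be the Fourier transform in $x$, and fix $k\neq0$. Take any basis $v_1,v_2$ with $k\cdot v_1=1$ and $k\cdot v_2=0$. The ellipse $v_1\cos t+v_2\sin t$ gives
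$$\int_{-\pi}^{\pi}\hat\varphi(k,-v_1\sin t+v_2\cos t)\,e^{iR\cos t}\,dt=0$$
for large $R$, hence for all $R$ by analyticity. Therefore the first factor of the integrand is odd in $t$. At $t=\pi/2$ this reads $2\hat\varphi(k,v_1)=0$. The multiples of the allowed vectors $v_1$ are dense, so $\hat\varphi=0$. □

**Proof of Theorem 6.** Put $\varphi=F'-F$. This is a continuous function on $G\times\mathbb R^2$ supported over $K$.

Fix an ellipse $\mathcal O$. Any translate of $R\mathcal O$ meets $\pi(K)$ within an arc whose length is bounded independently of $R$. We claim that for large $R$
$$\int_\sigma\varphi=0\quad\text{for every lift }\sigma\text{ of this arc.}\tag{6.1}$$
If not, there are counterexamples with $R\to\infty$, and they meet $K$. Normalize their extremals by $|p|=1$ at a point of $K$. Then $H=O(1/R)$, so a subsequence converges to the extremal of a line meeting $K$. By simplicity and Corollary 2, for large $R$ the intersection of $\sigma$ with $K$ lies in a visible arc with ends outside $K$. Theorem 3 gives (6.1) for these lifts, a contradiction.

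For a polynomial $P$ on $G$ put
$$\varphi_P(x,v)=\int_{\pi^{-1}(x)}P(q)\varphi(q,v)\,dq,$$
where $dq$ comes from the Haar measure of $[G,G]$. We show by induction on the weighted degree of $P$ that $\varphi_P=0$.

The lifts of an arc are the paths $h\sigma(t)$ with $h\in[G,G]$. Multiply (6.1) for $h\sigma$ by $P(h\sigma(0))$ and integrate over $h$. With $q=h\sigma(t)$ we have
$$P(h\sigma(0))=P\big(q\,\sigma(t)^{-1}\sigma(0)\big),$$
and this differs from $P(q)$ by a polynomial in $q$ of lower degree. By the induction hypothesis, $\varphi_P$ has zero integral over the arc, hence over the ellipse. Lemma 6.1 gives $\varphi_P=0$.

All moments of $\varphi$ on the fibers vanish, so $\varphi=0$. □

**Proof of Theorem 7.** We identify $G\setminus K$ with $M'\setminus K'$.

*Step 1: lines continue through $M'$.* Let $f,g$ be a left-invariant frame with $F(f)=1$. Let $s$ be the linear function of $\pi(q)$ such that $ds(f)=1$ and $ds\le F$. Let $\zeta:G\to\mathbb R^{n-1}$ be coordinates on the space of trajectories of $f$. Put
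$$e_k=(\operatorname{ad}f)^kg\quad(0\le k\le r-1),\qquad \mathcal I=\operatorname{span}\{f,e_0,\dots,e_{r-1}\}.$$
The distribution $\mathcal I$ is invariant under the flow of $f$.

Consider a unit speed path in $G$ from $q^0$ to $q$, with velocity $u_1f+u_2g$. Strong convexity gives $\operatorname{len}-s(q)+s(q^0)\ge c\int u_2^2$, while $\dot\zeta=u_2\,d\zeta(g)$. Hence, on bounded sets,
$$d(q^0,q)\ge s(q)-s(q^0)+c|\zeta(q)-\zeta(q^0)|^2. \tag{6.2}$$

Suppose that $\eta\cdot d\zeta$ annihilates $\mathcal I$ along the line through $q^0$. Then $\eta\cdot d\zeta(g)=O(|\eta|\,|\zeta-\zeta(q^0)|)$, so the increment of $\eta\cdot\zeta$ along the path is $O(|\eta|\int u_2^2)$. For small $\eta$ of this kind we obtain
$$d(q^0,q)\ge s(q)-s(q^0)+\eta\cdot(\zeta(q)-\zeta(q^0)). \tag{6.3}$$
Both inequalities are equalities on the ray $q^0e^{tf}$, $t\ge0$.

For $q\in G$ take a large $T$. Follow the Hamiltonian flow of $M'$ backward for the time $T$, starting from the covector $ds$ at $qe^{Tf}$. Denote the resulting covector by $\lambda(q)$ and its base point by $\Phi(q)$. They do not depend on $T$, and they are smooth in $q$ and in the direction of $f$.

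By (6.2) and Lemma 2.1, applied in $M'$, the mapping $\Phi$ is the identity outside $K$ and sends the trajectories of $f$ to shortest paths. The flow of $\mathcal H'$ preserves the Liouville form, so
$$\lambda(q)\circ d_q\Phi=ds. \tag{6.4}$$

*Step 2: $\Phi$ is a diffeomorphism.* Suppose that $d_q\Phi$ has a nonzero kernel. By (6.4) there is a curve $q_\varepsilon$ through $q$ in a level set of $s$ such that
$$|\zeta(q_\varepsilon)-\zeta(q)|\ge c\varepsilon,\qquad \tfrac d{d\varepsilon}\Phi(q_\varepsilon)=O(\varepsilon).$$
Also $\langle\lambda(q_\varepsilon),\frac d{d\varepsilon}\Phi(q_\varepsilon)\rangle=0$. Integrating in a chart, we find
$$\Phi(q)-\Phi(q_\varepsilon)=O(\varepsilon^2),\qquad \langle\lambda(q_\varepsilon),\Phi(q)-\Phi(q_\varepsilon)\rangle=O(\varepsilon^3).$$

Take the control of the path $\Phi(q_\varepsilon e^{tf})$, $0\le t\le T$, and apply it starting from $\Phi(q)$. The new path ends at a point $q'=q_\varepsilon e^{Tf}+O(\varepsilon^2)$. By the last statement of Lemma 2.1, its length is $s(q')-s(q)+O(\varepsilon^3)$. For $q^0=qe^{-Tf}$ this yields
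$$d(q^0,q')\le s(q')-s(q^0)+O(\varepsilon^3),$$
contrary to (6.2).

So $\Phi$ is a local diffeomorphism. It is proper, and distant points have exactly one preimage. Hence it is a diffeomorphism.

*Step 3: $\Phi^*D'\subset\mathcal I$.* By (6.3) and Lemma 2.1, the image of a long segment is critical for $\operatorname{len}'-(s+\eta\cdot\zeta)(\text{end-point})$ for every small $\eta$ as above, including $\eta=0$. Subtracting, we see that $\eta\cdot d\zeta$ is the final covector of an abnormal lift in $M'$.

The field $f$ is a section of $\Phi^*D'$. Therefore the pull-back of this lift is invariant under the flow of $f$, and equals $\eta\cdot d\zeta$ along the whole segment. These covectors span $\mathcal I^\perp$ and annihilate $\Phi^*D'$.

*Step 4: turning the direction.* Apply the construction to the direction of $f_\theta=f+\theta g$. We get $s_\theta$, $\Phi_\theta$ and $\mathcal I_\theta$, with $e_k(\theta)=(\operatorname{ad}f_\theta)^kg$. Below, derivatives in $\theta$ are taken at $0$. The field $W=\Phi_*^{-1}\partial_\theta\Phi_\theta$ vanishes outside $K$, and $\partial_\theta\Phi_\theta^*X=[W,\Phi^*X]$ for every field $X$ on $M'$.

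Choose a nowhere vanishing field $V=\sum v_ke_k$ such that $f$ and $V$ span $\Phi^*D'$. The fields $f'_\theta=\Phi_{\theta*}f_\theta$ are sections of $D'$. Differentiating $f_\theta=\Phi_\theta^*f'_\theta$, we obtain
$$g+[f,W]=\Phi^*\partial_\theta f'_\theta\equiv mV\pmod f \tag{6.5}$$
for some function $m$. In particular $[f,W]\in\mathcal I$. Since $W=0$ outside $K$, it follows that $W\in\mathcal I$.

Write $W\equiv\sum w_ke_k\pmod f$, put $w_{-1}=1$, and denote the derivative along $f$ by a dot. Then (6.5) becomes
$$\dot w_k+w_{k-1}=mv_k. \tag{6.6}$$

Next, $\Phi_\theta^*\Phi_*V$ lies in $\mathcal I_\theta$ by Step 3. Differentiation in $\theta$ gives
$$\sum w_iv_j[e_i,e_j]\equiv\sum v_k\,\partial_\theta e_k\pmod{\mathcal I}.$$
Here $\partial_\theta e_0=\partial_\theta e_1=0$, and
$$\partial_\theta e_{k+1}=\sum_{i=0}^{k-1}(\operatorname{ad}f)^i[e_0,e_{k-i}].$$
This sum contains $[e_0,e_k]$ with coefficient $k$. In particular $\partial_\theta e_4=3[e_0,e_3]+2[e_1,e_2]$.

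In the free algebra of step $r$, the brackets $[e_i,e_j]$ with $i<j$ and $i+j+2\le r$ are independent modulo $\mathcal I$. As $r\ge5$, we conclude that
$$kv_{k+1}=w_0v_k-w_kv_0\quad(1\le k\le r-2),\qquad 2v_4=w_1v_2-w_2v_1. \tag{6.7}$$

We need one more fact: *$m\ne0$ wherever $v_0\neq0$.* Put $j=\partial_\theta(s_\theta\circ\Phi_\theta^{-1})$. By (6.4) and Lemma 2.1, $dj|_{D'}$ is the fiber Hessian of $F'$ at $f'_0$ applied to $\partial_\theta f'_\theta$. Thus $dj(f'_0)=0$ everywhere, and $dj|_{D'}=0$ where $m=0$.

The first property shows that $j\circ\Phi$ is the linear function $\partial_\theta s_\theta$, because both are constant along $f$ and they agree outside $K$. The derivative of this function along $V$ is $v_0$ times a constant, which is nonzero by strong convexity. The second property now proves the fact.

*Step 5: solution of (6.6)–(6.7).* Fix a trajectory of $f$ and put $\rho=w_0$. Where $v_0\ne0$, normalize $V$ by $v_0=1$, so that $m=1+\dot\rho$. Consider the maximal initial ray $(-\infty,t^*)$ on which
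$$v_0\neq0,\qquad m>0,\qquad 1+\dot v_1>0.$$
It is nonempty, since $W=0$ and $V=g$ far in the past. On this ray put
$$\omega=w_1-\tfrac12\rho^2,\qquad \Omega=w_2-\rho w_1+\tfrac13\rho^3,\qquad \Xi=2w_3+\rho w_2-3w_1^2+\rho^2w_1 .$$
Using (6.6) together with $v_2=\rho v_1-w_1$ and $2v_3=\rho v_2-w_2$, we compute
$$\dot\omega=m(v_1-\rho),\qquad \dot\Omega=-2m\omega,\qquad \dot\Xi=3v_1\dot\Omega-3\Omega .$$
Equating the two expressions for $v_4$ in (6.7) gives $\Xi=3v_1\Omega$. Its derivative is
$$(1+\dot v_1)\,\Omega=0 .$$
Hence $\Omega=0$, then $\omega=0$, and then $v_1=\rho$. Induction in (6.6) and (6.7) yields $v_k=\rho^k/k!$ and $w_k=\rho^{k+1}/(k+1)!$.

Without the normalization, this reads
$$V=v_0\,e^{\rho\operatorname{ad}f}g. \tag{6.8}$$
Suppose that $t^*$ is finite. Then (6.8) holds at $t^*$ by continuity. Since $V\neq0$, we have $v_0(t^*)\ne0$, and Step 4 gives $m(t^*)\neq0$. After normalization, $1+\dot v_1=m>0$ at $t^*$. This contradicts the maximality of the ray. So (6.8) and $1+\dot\rho>0$ hold on all of $G$.

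The mapping $\Theta(q)=qe^{\rho(q)f}$ is therefore a diffeomorphism, equal to the identity outside $K$. Modulo $f$, its differential in the left trivialization is $e^{-\rho\operatorname{ad}f}$. By (6.8) it carries $\Phi^*D'$ to $D$. Thus $\Psi=\Phi\circ\Theta^{-1}$ extends $\iota$ and carries $D$ to $D'$.

Finally, $F$ is simple, because segments are the only shortest paths in a strictly convex normed plane. Theorem 6 gives $\Psi^*F'=F$. □

**Example 6.1.** By Corollary 2, simplicity on $K$ persists under $C^\infty$-small perturbations of a smooth metric supported in a fixed compact set. By the same corollary, every tame metric on $G$ is simple on small sets. The lift to $G$ of a smooth complete Finsler metric on the plane whose only shortest paths are segments is simple on every $K$. Theorem 6 applies in all these cases.

**Example 6.2.** Let $F$ be left-invariant and sub-Riemannian, and let $K$ be any compact set. Take $R>\operatorname{diam}K$, and consider on $[-R,R]$ the extremals that start over $K$ with the values (3.2). For a small fixed $\kappa>0$ they are close to lines, hence visible, and their ends lie outside $K$.

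Since $H$ is constant, $|p|^2$ is a fixed function of $\kappa t$. By (3.3) it is strictly concave on $[-R,R]$ for small $\kappa$, with its maximum at $0$. So $K$ is exposed.

Now make a $C^\infty$-small perturbation of both the distribution and the sub-Riemannian metric in a fixed compact set. Choose nearby covectors satisfying (3.2) in a nearby orthonormal frame. Visibility and concavity persist, and the critical point remains at $0$. Thus Theorem 4 applies to $K$ for the perturbed structure as well.

## 7 Proof of Theorem 1

We begin with a planar inequality whose extremal is the loop of Euler's elastica.

**Lemma 7.1.** *Let $(s,x)$ be a Lipschitz path in the Euclidean plane with $x=0$ at both ends. Let $\mathcal E$ be its length minus the increment of $s$. Then*
$$-\tfrac12\int x^2\,ds\le\mathcal E^3/48,$$
*and the constant is sharp.*

*Proof.* Let $h=\max|x|>0$ and write $|x|=h\sin\phi$ with $0\le\phi\le\pi/2$. The length is at least $\int(\cos2\phi\,ds+\sin2\phi\,|dx|)$. Here $\cos2\phi=1-2x^2/h^2$. The second term contributes at least $4h/3$, because $|x|$ rises to $h$ and returns to $0$. Hence
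$$-\tfrac12\int x^2ds\le\frac{h^2}{4}\Big(\mathcal E-\frac{4h}{3}\Big)\le\frac{\mathcal E^3}{48}.$$
For the curve $s=t-2\tanh t$, $x=2/\cosh t$, we have $\mathcal E=4$ and $-\frac12\int x^2ds=4/3$. Long pieces of this curve, joined to the axis, prove sharpness. □

*The basic estimate.* We work in a normal chart in which $\gamma$ is the segment $0\le s\le L$ and (4.2) holds on a larger interval. Let $F_s$ be the norm at $\gamma(s)$ in the frame $f,g$. Let $\xi_s$ be its differential at $(1,0)$, and put $e_s=F_s-\xi_s$.

Since $F$ is tame, the coefficients of $\xi_s$ are Lipschitz in $s$. Moreover, $e_s(u)/(1-u_1)$ extends to a positive continuous function of $s$ and $u\in S^1$.

Let $\sigma$ be an admissible path of bounded length in the chart. Suppose that it starts at the origin and ends within $\delta$ of $(L,0,0)$, at a point where $z\le0$. Parametrize it by $t\in[0,T]$ so that $\dot s^2+\dot x^2=1$, and put
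$$E=\int(1-\dot s)\,dt,\qquad \mathcal E=\int e_s(\dot s,\dot x)\,dt,\qquad N=\|x\|_{L^2},\qquad h=\max|x| .$$
Then $\mathcal E$ is comparable to $E$, and
$$|s(t)-t|\le E,\qquad \int\dot x^2\le2E,\qquad \int(1-\dot s)^2\le2E,$$
$$h^2\le2N\sqrt{2E},\qquad h+N\le C\sqrt E,\qquad |y|\le CN .$$

Replacing $F$ by $F_s$ changes the length of $\sigma$ by $O(N)$. Integrating the $dx$-term of $\xi_s$ by parts, we get
$$\operatorname{len}\sigma-\operatorname{len}\gamma=\mathcal E+O(N+\delta). \tag{7.1}$$
In particular, $E$ is small if $\sigma$ lies in a thin neighborhood of $\gamma$, $\delta$ is small, and $\operatorname{len}\sigma$ is at most slightly larger than $\operatorname{len}\gamma$. We assume this from now on.

Extend $x$ by zero to the interval of (4.2). By (4.1) and the bounds above,
$$y=y_x+O(\sqrt E\,N),\qquad z(T)=\tfrac12\int\ell(s)x^2\dot s\,dt+\mathcal K(x)+O(\sqrt E\,N^2). \tag{7.2}$$
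Thus $|\int ax|\le C(\delta+\sqrt E\,N)$. Now (4.2) gives
$$0\ge z(T)\ge Q(x)-Ch^2E-C\sqrt E\,N^2\ge(c-C\sqrt E)N^2-C\delta^2-CNE^{3/2}.$$
Together with (7.1), this yields
$$N\le C(E^{3/2}+\delta),\qquad \operatorname{len}\sigma-\operatorname{len}\gamma=\mathcal E+O(E^{3/2}+\delta). \tag{7.3}$$

*Part (1).* Take $\delta=0$. By (7.3), $\sigma$ is longer than $\gamma$ unless $E=0$, in which case $\sigma=\gamma$. The constants depend only on (4.2) and on bounds for $A$ and $F$. Hence they are uniform over the subarcs and over the perturbations in the statement.

*Part (2).* Let $q$ be a point allowed in the definition of $\mu_\psi(\varepsilon)$. Then $\langle\psi(L),q-q^1\rangle=z(q)+O(\varepsilon^{7/2})$, so we may assume $z(q)\le0$.

Let $\sigma$ be a shortest path from $q^0$ to $q$. By visibility, $\sigma$ converges uniformly to $\gamma$ as $\varepsilon\to0$. Apply (7.3) with $\delta=C\varepsilon^{7/4}$. We obtain
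$$\mathcal E\le(1+o(1))\varepsilon,\qquad E=O(\varepsilon),\qquad N=O(\varepsilon^{3/2}),\qquad h=O(\varepsilon). \tag{7.4}$$
Therefore $|z(q)|\le CN^2=O(\varepsilon^3)$.

*Part (3), upper bound.* Fix $\eta\in(0,1)$. Let $x_1$ be the truncation of $x$ at the levels $\pm\eta\varepsilon$, and put $x_2=x-x_1$. By (7.4), the set $S=\{|x|>\eta\varepsilon\}$ has measure $O_\eta(\varepsilon)$, and $\|x_2\|_{L^1}=O_\eta(\varepsilon^2)$. For small $\varepsilon$, the set $S$ contains neither $0$ nor $T$.

It follows that $\mathcal K(x)=\mathcal K(x_1)+o(\varepsilon^3)$ and $\int ax_1=O(\varepsilon^{7/4})$. In particular, $Q(x_1)\ge-o(\varepsilon^3)$ by (4.2).

We have $x^2=x_1^2+x_2^2+2\eta\varepsilon|x_2|$, and hence
$$x^2\dot s\ge x_1^2+x_2^2\dot s-C\eta\varepsilon^2(1-\dot s),$$
with $C$ independent of $\eta$. Substitution in (7.2) gives
$$z(q)\ge\tfrac12\int_S\ell(s)x_2^2\,\dot s\,dt-C\eta\varepsilon^3-o(\varepsilon^3). \tag{7.5}$$

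On each component $S_i$ of $S$, freeze $\ell$ and $F_s$ at one of the values $s_i$ taken there. This changes the integral in (7.5) by $o(\varepsilon^3)$. It changes the contribution $\mathcal E_i$ of $S_i$ to $\mathcal E$ by a factor $1+o(1)$, uniformly in $i$.

At $\gamma(s_i)$, let $\alpha$ be the length of $f$, and let $\beta$ be the length of the component of $g$ orthogonal to $f$. Then $\Lambda=\ell/(\alpha\beta^2)$, and the frozen norm has orthonormal coordinates of the form $\alpha(s+\nu x)$, $\beta x$. The function $x_2$ vanishes at both ends of $S_i$, and $\dot x_2=\dot x$ on $S_i$. Lemma 7.1, applied to the path $(s,x_2)$ in these coordinates, gives
$$-\tfrac12\ell(s_i)\int_{S_i}x_2^2\,\dot s\,dt\le(1+o(1))\,\Lambda(\psi(s_i))\,\mathcal E_i^3/48 .$$

Now $\sum\mathcal E_i^3\le\mathcal E^3$, and all the $s_i$ lie within $o(1)$ of $[0,L]$. Letting $\varepsilon\to0$ and then $\eta\to0$, we obtain
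$$\limsup_{\varepsilon\to0}48\,\varepsilon^{-3}\mu_\psi(\varepsilon)\le\max_{[0,L]}\Lambda\circ\psi .$$

*Part (3), lower bound.* Fix $s_0\in(0,L)$, a number $\eta>0$, and a nearly optimal curve for Lemma 7.1. Draw this curve in the orthonormal coordinates of $F_{s_0}$, scaled so that $\mathcal E=(1-\eta)\varepsilon$. Substitute it for a piece of the axis near $s_0$, and lift the resulting planar path.

Along the lift, $x=O(\varepsilon)$ on a piece of length $O(\varepsilon)$, and $x=0$ elsewhere. Hence $y=O(\varepsilon^2)$ throughout. The lift has length $\operatorname{len}\gamma+(1-\eta)\varepsilon+O(\varepsilon^2)$ and ends within $O(\varepsilon^2)$ of $q^1$. So for small $\varepsilon$ its end-point is allowed in the definition of $\mu_\psi(\varepsilon)$. By (4.1), at this end-point
$$z=\tfrac12\ell(s_0)\int x^2ds+O(\varepsilon^4).$$
The sharpness in Lemma 7.1 gives $\liminf48\,\varepsilon^{-3}\mu_\psi(\varepsilon)\ge\Lambda(\psi(s_0))$. Since $s_0$ is arbitrary, the proof is complete. □
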